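\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\err}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ks}{K_{\mathrm{surr}}}
\newcommand{\one}{\mathbf 1}

\title{Sharp Asymptotic Bayesian Regret Bounds for\\ Thompson Sampling in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

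\begin{document}
\maketitle

\begin{abstract}
We study Thompson Sampling in episodic reinforcement learning under a fixed prior. For $L$ episodes and $T$ steps, Moradipari, Pedramfar, Shokrian Zini and Aggarwal bounded its Bayesian regret by $2\lambda\sqrt{T\log\Ks(\err)}+L\err+T_0$, assuming consistency and full occupancy. We show that $2\lambda$ can be replaced by any positive number and that consistency is unnecessary. For every prior of finite $l_1$-dimension, with arbitrary correlations, the regret is then $o(\sqrt{T\log T})$, and it is $o(\sqrt T)$ outside a set of logarithmic density zero. With finitely many actions and uniform tie-breaking, these two conclusions hold on general state spaces with no occupancy assumption at all. No algorithm admits a better general rate than $o(\sqrt{T\log T})$. When occupancies are bounded but not full, we bound the coefficient of $\sqrt{T\log T}$ and give examples that attain the bound up to a universal factor.
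\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), an agent acts in an unknown Markov decision process (MDP) for $L$ episodes of length $H$, and so for $T=LH$ steps. It has to learn the environment while collecting reward. Thompson Sampling (TS) does this by drawing one environment from the posterior before each episode and acting optimally for the draw \cite{ORV13}. We ask how fast its Bayesian regret can grow when the prior is fixed and the environments have no linear or tabular structure.

The closest earlier result is due to Moradipari, Pedramfar, Shokrian Zini and Aggarwal \cite[Theorem 3]{MPSA23}. For priors with independent layers and bounded occupancy densities, it states that
\begin{equation}\label{eq:old}
\BR_L\le 2\lambda\sqrt{T\log \Ks(\err)}+L\err+T_0 .
\end{equation}
Here $\lambda\le H+1$ is a value diameter, $\Ks(\err)$ counts surrogate environments, and $T_0$ depends on the problem but not on $T$. If the environment space has $l_1$-dimension $d_{l_1}$, the leading term is of order $\lambda\sqrt{d_{l_1}T\log T}$. Two more hypotheses are needed. \emph{Consistency} (their Assumption 1) says that the data identify the environment. \emph{Full occupancy} (their Assumption 2) says that the optimal policy visits almost every state--action pair, which rules out deterministic optimal policies.

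We prove that \eqref{eq:old} holds with any $\eta>0$ in place of $2\lambda$, and without consistency. In finite dimension we also remove the independence of the layers and obtain $\BR_L=o(\sqrt{T\log T})$. The coefficient of the leading term in \eqref{eq:old} is therefore zero, whatever the horizon, diameter and dimension. If there are finitely many actions and ties are broken uniformly, finite dimension is the only hypothesis we need. This covers ordinary posterior sampling on general state spaces, including time-homogeneous problems.

Two lower bounds show that these results are sharp. First, the factor $o(1)$ in front of $\sqrt{T\log T}$ can decay arbitrarily slowly, for every algorithm. Second, full occupancy cannot simply be dropped. If occupancy densities are at most $M$ and the optimal policy leaves mass $u$ unvisited, we bound $\limsup\BR_L/\sqrt{L\log L}$ by $7H\sqrt{Mud}$ in dimension $d$, and we give examples where TS attains this order.

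The proof replaces posterior consistency by two observations. Learning any fixed finite description of the environment costs only $o(\sqrt L)$ regret. Once that description is fine enough, the uncertainty that remains barely changes the optimal policy, so it has a small information ratio wherever TS keeps collecting data. A stopping argument shows that TS does keep collecting data wherever the optimal policy goes.

\paragraph{Related work.}
The information ratio is due to Russo and Van Roy \cite{RV16}. Partitions were introduced into this analysis by Dong and Van Roy \cite{DV18}, and surrogate environments by Hao and Lattimore \cite{HL22}. We use the posterior-mean surrogates of \cite{MPSA23}. Our use of a coarse and a fine partition is a form of chaining, which Gouverneur et al.\ \cite{GROS24} applied to a variant of TS for bandits. Hellinger estimation error and changes of measure under bounded densities are standard tools \cite{FKQR21,XFBJK23}.

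For finite $L$, Goo and Hong \cite{GH26} give bounds under arbitrary priors in tabular and linear mixture MDPs, with leading terms that are minimax optimal up to logarithms. Li and Luo \cite{LL24} give prior-dependent bounds for linear mixtures. Our bounds are asymptotic and apply to nonlinear classes. Where both kinds apply, ours are of smaller order in $L$ for each fixed prior (Table~\ref{tab}).

For finite-armed bandits, the optimal Bayesian regret under a fixed prior is known to be $o(\sqrt L)$ \cite{LS20}. Little-$o$ rates also arise in universal learning \cite{HX25,HM26}. Martingale arguments were used for the convergence of TS in \cite{LLOH16,KO20}. Our lower bounds place hard instances at infinitely many scales, as in \cite{AL98}. The second one adapts the special-batch instance of Chase, Ito and Mehalel \cite{CIM25}.

\begin{table}[h]
\centering\small
\caption{Bayesian regret of TS. The last four rows fix a prior of finite dimension and let $L\to\infty$.}\label{tab}
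\begin{tabular}{llll}
\toprule
Reference & Setting & Layers of the prior & Bound\\
\midrule
\cite{LL24} & linear mixture, $m$ features & independent & $O(m\sqrt{H^4L\log L})$\\
\cite{GH26} & linear mixture, $m$ features & arbitrary & $\widetilde O(m\sqrt{H^3L})$\\
\cite{GH26} & tabular & arbitrary & $\widetilde O(\sqrt{SAH^3L}+S^2AH^2)$\\
\midrule
\cite{MPSA23} & bounded, full occupancy; consistency & independent & $O(\lambda\sqrt{d_{l_1}HL\log L})$\\
This paper & bounded, full occupancy & arbitrary & $o(\sqrt{L\log L})$\\
This paper & finite actions, uniform tie-breaking & arbitrary & $o(\sqrt{L\log L})$\\
This paper & bounded occupancy & arbitrary & $(7H\sqrt{Mud}+o(1))\sqrt{L\log L}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Finite-horizon MDP}
The state space $\cS$, action space $\cA$ and environment space $\Theta$ are standard Borel. The initial state has a known law. An environment $e$ specifies kernels $P^e_h(\cdot\mid s,a)$, $h\in[H]$, for the reward $r_h\in[0,1]$ and the next state $s_{h+1}$ jointly. The last state $s_{H+1}$ may be a dummy. The true environment $\cE$ is drawn from an arbitrary prior $\rho$ on $\Theta$.

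For a Markov policy $\pi$, let $\PP^e_\pi$ be the law of one trajectory and $\E^e_\pi$ its expectation. Write $V^e_{h,\pi}(s)$ for the expected reward from state $s$ at layer $h$ onward, and $V^e_\pi$ for the expected reward of an episode. We fix a class $\Pi$ of Markov policies and a selection $\pi^*_e\in\arg\max_{\pi\in\Pi}V^e_\pi$. Kernels and selected policies are jointly measurable in all arguments.

\subsection{Bayesian regret}
In episode $\ell$, TS draws $\cE_\ell$ from the posterior $\rho_\ell$, follows $\pi^\ell=\pi^*_{\cE_\ell}$, and observes a trajectory $\cH_\ell$. We put $\cD_\ell=(\cE_j,\cH_j)_{j<\ell}$. Recording the earlier draws does not change the posterior. Given $\cD_\ell$, the environments $\cE$ and $\cE_\ell$ are independent with law $\rho_\ell$. The regret of an episode and the Bayesian regret are
\[
R_\ell=\E\big[V^\cE_{\pi^*_\cE}-V^\cE_{\pi^\ell}\big]\ge0,\qquad \BR_L=\sum_{\ell\le L}R_\ell .
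\]
They refer to TS unless another algorithm is named.

\subsection{Notations}
Total variation is $\TV\in[0,1]$, and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The predictive law in episode $\ell$ is $\bar\PP_\pi=\int\PP^e_\pi\,\rho_\ell(de)$. A \emph{label} is a measurable map $\xi$ from $\Theta$ to a finite set, and its level sets are its \emph{cells}. If $\xi$ has $n$ cells, the chain rule for mutual information gives
\begin{equation}\label{eq:chain}
\iota_\ell(\xi):=\II\big(\xi(\cE);\cH_\ell\mid\cD_\ell,\cE_\ell\big),\qquad\sum_{\ell\ge1}\iota_\ell(\xi)\le\log n .
\end{equation}
We will use that $\sum_{\ell\le L}y_\ell=o(\sqrt L)$ for every square-summable sequence $(y_\ell)$. This follows by applying Cauchy--Schwarz to a tail of the sequence.

\section{Bayesian RL problems}

We treat two classes of problems.

\begin{dfn}\label{def:bo}
A problem has \textbf{bounded occupancy} if the following hold.
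\begin{itemize}
\item $\Theta=\Theta_1\times\dots\times\Theta_H$, and $P^e_h$ depends only on the $h$-th coordinate of $e$.
\item There are probability measures $\nu_h$ on $\cS$, $\nu_\cA$ on $\cA$ and $\nu_R$ on $[0,1]$ such that the initial law, the kernels $P^e_h$ and the policies $\pi^*_e$ have jointly measurable densities with respect to $\nu_1$, $\nu_R\otimes\nu_{h+1}$ and $\nu_\cA$, respectively.
\item The density $q^e_\pi(h,\cdot,\cdot)$ of $(s_h,a_h)$ under $\PP^e_\pi$, with respect to $\nu_h\otimes\nu_\cA$, is at most $M$ whenever $\pi=\pi^*_f$ and $e,f\in\Theta$.
\end{itemize}
Its \textbf{unvisited mass} is
\[
u=\E\sum_{h}(\nu_h\otimes\nu_\cA)\big\{(s,a):q^\cE_{\pi^*_\cE}(h,s,a)=0\big\}\in[0,H].
\]
\end{dfn}

This contains the standing framework of \cite{MPSA23}, but does not require $\rho$ to be a product. Full occupancy is exactly the condition $u=0$.

\begin{dfn}\label{def:fa}
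In a \textbf{finite-action} problem, $|\cA|=A<\infty$ and $\Pi$ contains all Markov policies. Let $Q^e_h,V^e_h$ be the optimal value functions. Each $\pi^*_{e,h}(\cdot\mid s)$ is uniform on a nonempty set of maximizers of $Q^e_h(s,\cdot)$. For $\rho$-almost every $e$, this set contains all the maximizers at almost every state that the uniform policy visits in $e$.
\end{dfn}

Breaking ties uniformly always satisfies this definition. So does any deterministic rule if ties have probability zero under the uniform policy. No densities are assumed.

\paragraph{Positions.} The following notation lets us treat both classes together.
\begin{itemize}
\item Under bounded occupancy, a \emph{position} is a triple $(h,s,a)$. The measure $\mu^e$ equals $\nu_h\otimes\nu_\cA$ on layer $h$, for every $e$.
\item In a finite-action problem, a position is a sequence $(s_1,a_1,\dots,s_h,a_h)$. On sequences of length $h$, the measure $\mu^e$ is their law in $e$ under the uniform policy $\nu_\cA$. We set $q^e_\pi=\prod_{i\le h}A\pi_i(a_i\mid s_i)$ and $M=A^H$.
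\end{itemize}
In both cases $\mu^e$ has total mass $H$. For $e\in\Theta$ and every selected policy $\pi$, we have $q^e_\pi\le M$ and
\[
\E^e_\pi\sum_h\phi(\text{position at layer }h)=\int\phi\,q^e_\pi\,d\mu^e .
\]
A function of $(h,s,a)$ is evaluated on a sequence through its last pair. The occupancy density of TS is
\[
\bar q_\ell=\int q^\cE_{\pi^*_f}\,\rho_\ell(df).
\]

\section{Surrogate learning}

\begin{dfn}
Give $\Theta$ the distance $\sup_{h,s,a}\TV(P^e_h(\cdot\mid s,a),P^f_h(\cdot\mid s,a))$. Let $N(\err)$ be the least number of measurable sets of diameter at most $\err$ whose union has prior probability one. The \textbf{dimension} of the prior is
\[
d_\rho=\limsup_{\err\to0}\frac{\log N(\err)}{\log(1/\err)} .
\]
\end{dfn}

Taking products of covers shows that $d_\rho$ is at most the dimension $d_{l_1}$ of \cite{MPSA23}. We only consider finite-action problems with $d_\rho<\infty$. In those problems we delete a null set so that $\Theta$ is totally bounded.

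\begin{dfn}[\cite{HL22,MPSA23}]
A finite measurable partition of $\Theta$ is a \textbf{layered $\err$-value partition} if $V^e_{\pi^*_e}-V^f_{\pi^*_e}\le\err$ whenever $e,f$ share a cell, and the $H$ coordinates of $\cE$, rewards included, are independent given its cell. The least size of such a partition is $\Ks(\err)\in[1,\infty]$.
\end{dfn}

We call a map $\zeta$ on $\Theta$ a \emph{target of accuracy $\err$} in two cases. Either $\zeta$ indexes the cells of a layered $\err$-value partition of a bounded occupancy problem, or $\zeta$ is the identity and $\err=0$.

\begin{lem}\label{lem:surr}
Let $\zeta$ be a target of accuracy $\err$. In episode $\ell$, almost every $e$ has a surrogate environment $\tilde e$, determined by $\cD_\ell$ and $\zeta(e)$, such that for all Markov policies $\pi$,
\begin{equation}\label{eq:surr}
\PP^{\tilde e}_\pi=\E\big[\PP^\cE_\pi\mid\cD_\ell,\ \zeta(\cE)=\zeta(e)\big],\qquad V^e_{\pi^*_e}-V^{\tilde e}_{\pi^*_e}\le\err .
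\end{equation}
Define the estimation error $x_\ell=\E\,\Hel^2(\PP^{\tilde\cE}_{\pi^\ell},\bar\PP_{\pi^\ell})$. If $\zeta$ indexes a partition, then $x_\ell\le\iota_\ell(\zeta)$. If $\zeta$ is the identity and $d_\rho<\infty$, then $x_\ell\to0$ and $\sum_{\ell\le L}x_\ell\le(d_\rho+o(1))\log L$.
\end{lem}

The next lemma bounds the cost of learning a fixed label $\xi$. Given $\cD_\ell$, put $p_i=\rho_\ell(\xi=i)$, and let $\PP_{ij}$ be the law of $\cH_\ell$ conditional on $\xi(\cE)=i$ and $\xi(\cE_\ell)=j$. Set
\[
b_\ell(\xi)=\E\sum_{i,j}p_ip_j\TV(\PP_{ij},\PP_{jj}).
\]
Also let $c_\ell(\beta)$ be the expected number of steps of episode $\ell$ at which the kernels of $\cE$ and $\cE_\ell$, at the pair visited, differ by more than $\beta$ in total variation.

\begin{lem}\label{lem:label}
If $\xi$ has $n$ cells, then $\sum_\ell b_\ell(\xi)^2\le2n\log n$. If $d_\rho<\infty$, then $\sum_\ell c_\ell(\beta)^2<\infty$ for every $\beta>0$.
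\end{lem}

Our substitute for consistency holds in both classes of problems.

\begin{lem}\label{lem:cover}
Almost surely, $\inf_\ell\bar q_\ell>0$ at $\mu^\cE$-almost every position where $q^\cE_{\pi^*_\cE}>0$.
\end{lem}

These three lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Bayesian regret bounds for Thompson Sampling}

\subsection{General Bayesian regret bound}

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Consider a bounded occupancy problem. For every $\eta>0$ there is $T_0<\infty$ such that, for all $L\ge1$ and all $\err>0$,
\[
\BR_L\le\big(7H\sqrt{Mu}+\eta\big)\sqrt{T\log\Ks(\err)}+L\err+T_0 .
\]
\item[(b)] Let $\rho$ be any prior with $d_\rho<\infty$. Then
\[
\limsup_{L\to\infty}\frac{\BR_L^2}{L\log L}\le\limsup_{L\to\infty}\frac1{\log L}\sum_{\ell\le L}R_\ell^2\le
\begin{cases}49H^2Mu\,d_\rho&\text{under bounded occupancy,}\\ 0&\text{in a finite-action problem.}\end{cases}
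\]
\end{enumerate}
\end{thm}

Under the hypotheses of \eqref{eq:old} we have $u=0$, so part (a) replaces $2\lambda$ by $\eta$. Part (b) also removes the logarithm for most values of $L$.

\begin{cor}\label{cor:o}
Let $d_\rho<\infty$. Suppose that the problem is a finite-action problem, or has bounded occupancy with $u=0$. Then
\[
\BR_L=o\big(\sqrt{T\log T}\big).
\]
Moreover, there is a set $\mathcal N\subset\mathbb N$ with $\sum_{m\in\mathcal N,\,m\le L}1/m=o(\log L)$ such that $\BR_L=o(\sqrt T)$ as $L\to\infty$ outside $\mathcal N$.
\end{cor}

\begin{rmk}
It is conjectured in \cite{MPSA23} that $\BR_L=O(\sqrt{HT\log\Ks(\err)}+L\err)$ for all $T$, with a constant independent of the prior. When $u=0$, part (a) proves this with an arbitrarily small constant on the first term, at the price of $T_0$. That price is necessary. For $L\ge A$, the standard $A$-armed bandit with one hidden good arm has $\Ks\le A$ and Bayesian regret $\Omega(\sqrt{AL})$ \cite{ACFS02}. Requiring policies to explore uniformly with probability $1/L$ makes $u=0$ and lowers this bound by at most one.
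\end{rmk}

The full proof is in Appendix~\ref{app:main}, and we outline it here. Fix a label $\xi$, and draw a twin $\cE^\circ_\ell$ from the posterior restricted to the cell of $\cE_\ell$. Write $\pi,\pi^\circ$ for the optimal policies of $\cE_\ell,\cE^\circ_\ell$, and $e,f$ for the surrogates of $\cE,\cE_\ell$. Then
\begin{equation}\label{eq:split}
R_\ell\le\err+\underbrace{\E\big[V^f_{\pi^\circ}-V^e_{\pi^\circ}\big]}_{\le Hb_\ell(\xi)}+\underbrace{\E\big[(V^f_\pi-V^e_\pi)-(V^f_{\pi^\circ}-V^e_{\pi^\circ})\big]}_{=:W_\ell}.
\end{equation}
The middle term is square-summable. The term $W_\ell$ is a difference in both the environment and the policy. At positions where $\bar q_\ell$ is bounded below, it contributes $\sqrt{x_\ell}$ times a factor that tends to zero as $\xi$ is refined. By Lemma~\ref{lem:cover}, the other positions have mass at most $u$, up to an arbitrarily small error. In a finite-action problem, all but a small mass of them can be reached only through a clearly suboptimal action, and we show separately that TS rarely takes one.

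\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(\delta_L)$ be any sequence tending to zero. There is a finite-action problem with $H=1$, two actions and $d_\rho\le1$ in which every algorithm has
\[
\BR_L\ge\delta_L\sqrt{L\log L}\quad\text{for infinitely many }L .
\]
The same holds for a bounded occupancy problem with $u=0$ and $d_\rho\le1$, and every algorithm that plays policies in $\Pi$.
\item[(b)] There is a universal $c>0$ with the following property. For all integers $H\ge1$, $M\ge2$ and every $d>0$, there is a bounded occupancy problem with $M$ actions, density bound $M$, independent layers, $u=1-1/M$ and $d_\rho\le d$, in which TS has
\[
\limsup_{L\to\infty}\frac{\BR_L}{\sqrt{L\log L}}\ge cH\sqrt{Mud}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Part (a) shows that the first rate in Corollary~\ref{cor:o} is optimal and that the exceptional set $\mathcal N$ is needed. In part (b), $\Pi$ is unrestricted and first-layer ties go to a default action. Hence neither $u=0$ nor the tie condition of Definition~\ref{def:fa} can be removed from Corollary~\ref{cor:o}.

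\subsection{Applications}

\paragraph{Linear and finite mixtures RL.} Suppose that the environment is a Lipschitz function of a parameter in a bounded subset of $\mathbb R^m$. Then $d_\rho\le m$. This includes the mixture linear and restricted finite mixtures models of \cite{MPSA23}, the linear mixture MDPs of \cite{LL24,GH26}, and nonlinear Lipschitz parametrizations. With finitely many actions and uniform tie-breaking, Corollary~\ref{cor:o} applies to every joint prior on these models.

\paragraph{Time-homogeneous RL.} Theorem~\ref{thm:main}(b) allows all layers to share one unknown kernel. This case is outside the scope of \eqref{eq:old}.

\paragraph{Tabular RL.} Here a simpler argument suffices. If $\pi^*_\cE$ takes finitely many values, use it as the label and take the identity as the target. Then $W_\ell=0$ in \eqref{eq:split}, so $\BR_L=o(\sqrt T)$, as for finite-armed bandits.

\section{Conclusions}

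For priors of finite dimension, the optimal general rate of Bayesian regret is $o(\sqrt{T\log T})$, both under bounded and full occupancy and in finite-action problems. TS attains it without consistency or independence. Under bounded occupancy, a term of exact order $\sqrt{T\log T}$ can arise only from state--action pairs that the optimal policy does not visit.

\medskip\noindent\textbf{Limitations:} The constant $T_0$ depends on the problem and on $\eta$, and can be very large. Our results therefore do not replace finite-time minimax bounds. The lower bound for $u>0$ is proved at $u=1-1/M$ and matches Theorem~\ref{thm:main}(b). We do not know whether the additional factor $\sqrt H$ in Theorem~\ref{thm:main}(a) is needed when $u>0$.

\appendix

\section{Proofs of Lemmas \ref{lem:surr}, \ref{lem:label} and \ref{lem:cover}}\label{app:lemmas}

The standard facts (F1)--(F4) used below are stated in Appendix~\ref{app:useful}. Cells of probability zero are ignored.

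\begin{proof}[Proof of Lemma~\ref{lem:surr}]
Suppose that $\zeta$ indexes a layered partition. The prior conditioned on a cell is a product over layers, and so is the likelihood of the data. Hence the posterior conditioned on the cell is a product. Let each kernel of $\tilde e$ be its mean under this conditional posterior. A trajectory uses each layer once, so the identity in \eqref{eq:surr} follows by independence. Averaging the defining inequality of the partition over the cell gives the inequality in \eqref{eq:surr}. By (F1),
\[
x_\ell\le\E\,\KL\big(\PP^{\tilde\cE}_{\pi^\ell}\,\|\,\bar\PP_{\pi^\ell}\big)=\iota_\ell(\zeta).
\]

If $\zeta$ is the identity, take $\tilde e=e$. Let $\chi$ be a label with $N(\beta)$ cells of diameter at most $\beta$. By (F3), $\PP^\cE_\pi$ is within $H\beta$ in total variation of its posterior average over the $\chi$-cell of $\cE$. The triangle inequality and (F1) give
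\[
\sqrt{x_\ell}\le\sqrt{\iota_\ell(\chi)}+\sqrt{2H\beta}.
\]
Since $\iota_\ell(\chi)\to0$ and $\beta$ is arbitrary, $x_\ell\to0$. With $\beta=1/L$, Minkowski's inequality and \eqref{eq:chain} give $(\sum_{\ell\le L}x_\ell)^{1/2}\le\sqrt{\log N(1/L)}+\sqrt{2H}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
The first claim follows the finite-armed argument of \cite{RV16}. Let $\PP_{\cdot j}=\sum_ip_i\PP_{ij}$ and $a_{ij}=\TV(\PP_{ij},\PP_{\cdot j})$. Pinsker's inequality and convexity of $\KL$ give
\[
\E\sum_{i,j}p_ip_ja_{ij}^2\le\iota_\ell(\xi)/2.
\]
Since $\TV(\PP_{ij},\PP_{jj})\le a_{ij}+a_{jj}$, Cauchy--Schwarz yields
\[
b_\ell(\xi)\le\Big(\E\sum_{i,j}p_ip_ja_{ij}^2\Big)^{1/2}+\Big(n\,\E\sum_jp_j^2a_{jj}^2\Big)^{1/2}\le\sqrt{2n\,\iota_\ell(\xi)} .
\]
Now apply \eqref{eq:chain}.

For the second claim, choose $\xi$ with cells of diameter at most $\beta/4$. Under $\PP_{ij}$, the law of $(r_h,s_{h+1})$ given the trajectory up to $a_h$ is a mixture of the kernels of cell $i$ at $(s_h,a_h)$. Under $\PP_{jj}$ it is a mixture of the kernels of cell $j$. Choose versions for which this holds at every partial trajectory.

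If the kernels of $\cE$ and $\cE_\ell$ differ by more than $\beta$ at $(s_h,a_h)$, these two conditional laws differ by more than $\beta/2$. By Markov's inequality and (F2), this has $\PP_{ij}$-probability at most $(4/\beta)\TV(\PP_{ij},\PP_{jj})$. Thus $c_\ell(\beta)\le4Hb_\ell(\xi)/\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix $h$. For $w=(s_1,a_1,\dots,s_h,a_h)$, let $\Lambda_f(w)$ be the product over $i\le h$ of the $\nu_\cA$-densities of $\pi^*_{f,i}(\cdot\mid s_i)$ at $a_i$. Let $U^e$ be the law of $w$ in $e$ when actions are drawn from $\nu_\cA$. The law of $w$ under $\PP^e_{\pi^*_f}$ is then $\Lambda_f\,dU^e$.

All the measures $U^e$ are dominated by one probability measure $U$. Under bounded occupancy, take the product of the base measures. In a finite-action problem, take $\sum_i2^{-i}U^{e_i}$ for a dense sequence $(e_i)$, and use (F3).

Put $\bar\Lambda_\ell=\int\Lambda_f\,\rho_\ell(df)$ and $\underline\Lambda=\inf_\ell\bar\Lambda_\ell$. Fix $w$ and $t>0$, and let $\ell_0$ be the first episode with $\bar\Lambda_\ell(w)<t$. Since $\{\ell_0=\ell\}$ is determined by $\cD_\ell$,
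\[
\E\big[\Lambda_\cE(w)\one\{\ell_0<\infty\}\big]=\sum_\ell\E\big[\bar\Lambda_\ell(w)\one\{\ell_0=\ell\}\big]\le t .
\]
Letting $t\to0$ shows that $\Lambda_\cE(w)\one\{\underline\Lambda(w)=0\}=0$ almost surely. By Fubini's theorem, almost surely this holds for $U$-almost every $w$, and hence for $U^\cE$-almost every $w$. This is the claim for finite-action problems.

Under bounded occupancy, we have shown that $\Lambda_\cE\,dU^\cE\ll\underline\Lambda\,dU^\cE$. Also $\underline\Lambda\,dU^\cE\le\bar\Lambda_\ell\,dU^\cE$ for all $\ell$. Both relations survive projection onto $(s_h,a_h)$. The projection of $\underline\Lambda\,dU^\cE$ therefore has a density that lies below every $\bar q_\ell$ and is positive almost everywhere on $\{q^\cE_{\pi^*_\cE}>0\}$.
\end{proof}

\section{Choosing the label}

Under bounded occupancy, call an environment a \emph{hybrid} if its $h$-th kernel is a mixture of kernels from $\Theta_h$, for each $h$. In a finite-action problem, call it a hybrid if its $h$-th kernel is the $h$-th kernel of some member of $\Theta$, for each $h$. For two policies, define
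\[
\omega_h(s)=\TV\big(\pi_h(\cdot\mid s),\pi^\circ_h(\cdot\mid s)\big),\qquad\kappa(g;\pi,\pi^\circ)=\E^g_\pi\sum_h\omega_h(s_h).
\]

\begin{lem}\label{lem:choice}
For every $\delta>0$ there is a label $\xi$ with the following property. Let $\cE',\cE''$ each have law $\rho$ and satisfy $\xi(\cE')=\xi(\cE'')$. Let $g$ be a random hybrid, coupled to them in any way. Then
\[
\E\,\kappa(g;\pi^*_{\cE'},\pi^*_{\cE''})\le\delta.
\]
Under bounded occupancy, $\xi$ can be taken to be a product of partitions of the spaces $\Theta_h$.
\end{lem}

\begin{proof}
We first find finite measures $\upsilon_h$ on $\cS$ such that, for all hybrids and all selected policies,
\begin{equation}\label{eq:kappa}
\kappa(g;\pi,\pi^\circ)\le\frac\delta2+\sum_h\int\omega_h\,d\upsilon_h .
\end{equation}
Under bounded occupancy, $\PP^g_\pi$ is a mixture of laws $\PP^e_\pi$ with $e$ in the product space $\Theta$. So $\upsilon_h=M\nu_h$ works.

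In a finite-action problem, take a finite $\beta$-net of $\Theta$ with $\beta=\delta/(2H^2)$. Every hybrid $g$ is within $\beta$ of one of the finitely many hybrids $g'$ assembled from the net. By (F3), replacing $g$ by $g'$ changes $\kappa$ by at most $H^2\beta=\delta/2$. Let $\upsilon_h$ be $A^H$ times the sum, over these $g'$, of the laws of $s_h$ under the uniform policy. Then \eqref{eq:kappa} holds.

Let $\upsilon$ equal $\upsilon_h\otimes\nu_\cA$ on layer $h$. The $\nu_\cA$-density $(e,(h,s,a))\mapsto\pi^*_{e,h}(a\mid s)$ belongs to $L^1(\rho\otimes\upsilon)$. It is therefore within $\delta/2$, in that space, of a finite linear combination $\varphi$ of indicators of measurable rectangles. If $\Theta$ is a product, the $\Theta$-sides of these rectangles can be taken to be rectangles too. Let $\xi$ be a finite partition, of product form in the latter case, such that $\varphi(e,\cdot)$ depends only on $\xi(e)$. Then $\varphi(\cE',\cdot)=\varphi(\cE'',\cdot)$, and
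\[
\E\sum_h\int\omega_h\,d\upsilon_h=\tfrac12\E\|\pi^*_{\cE'}-\pi^*_{\cE''}\|_{L^1(\upsilon)}\le\E\|\pi^*_\cE-\varphi(\cE,\cdot)\|_{L^1(\upsilon)}\le\frac\delta2 .\qedhere
\]
\end{proof}

\section{Bounding the probability of a large mistake}

This appendix concerns finite-action problems, with the identity as target. Say that $e$ \emph{supports} $a_i$ if $\pi^*_{e,i}(a_i\mid s_i)>0$. The \emph{gap} of $a_i$ is $V^e_i(s_i)-Q^e_i(s_i,a_i)$. Let $B^\gamma_e$ be the set of positions that contain an action unsupported by $e$, and whose first such action has gap at least $\gamma$. By Definition~\ref{def:fa}, unsupported actions have positive gap $\mu^e$-almost everywhere, for almost every $e$. Dominated convergence gives
\begin{equation}\label{eq:gamma}
\lim_{\gamma\to0}\E\,\mu^\cE\big(\{q^\cE_{\pi^*_\cE}=0\}\setminus B^\gamma_\cE\big)=0 .
\end{equation}

\begin{lem}\label{lem:mistake}
There is a constant $C$, depending only on $A,H,\gamma$, such that
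\[
\E\int_{B^\gamma_\cE}\bar q_\ell\,d\mu^\cE\le C\big(c_\ell(\gamma/(4H^2))+x_\ell\big).
\]
\end{lem}

\begin{proof}
Write $e=\cE$, $f=\cE_\ell$ and $\beta=\gamma/(4H^2)$. Define
\[
o_h(e,f)=\PP^e_{\pi^*_f}\big(Q^f_h(s_h,a_h)-Q^e_h(s_h,a_h)\ge\gamma/2\big).
\]
The policy $\pi^*_f$ is optimal from every state in $f$, and is available in $e$. So (F3) gives
\[
Q^f_h(s_h,a_h)-Q^e_h(s_h,a_h)\le H\,\E^e_{\pi^*_f}\Big[\sum_{i\ge h}\TV(P^e_i,P^f_i)(s_i,a_i)\Bigm|s_h,a_h\Big].
\]
Terms of size at most $\beta$ contribute at most $\gamma/4$ to the right side. Each other term is at most one. Markov's inequality therefore yields
\begin{equation}\label{eq:o}
\E\,o_h(e,f)\le(4H/\gamma)\,c_\ell(\beta).
\end{equation}

The left side of the lemma is at most $H$ times the probability that episode $\ell$ has a first unsupported action with gap at least $\gamma$. Suppose that this action is $a_h$. Since $Q^f_h(s_h,a_h)=V^f_h(s_h)$, either the event defining $o_h(e,f)$ occurs or
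\begin{equation}\label{eq:pess}
V^e_h(s_h)-V^f_h(s_h)\ge\gamma/2 .
\end{equation}
Let $F$ be the set of prefixes $(s_1,a_1,\dots,s_h)$ that satisfy \eqref{eq:pess} and whose actions are all supported by both $e$ and $f$. It remains to bound $\E\,\PP^e_{\pi^*_f}(F)$.

Let $U^e,U^f$ be the laws of the prefix under the uniform policy, and let $\bar U=\int U^g\rho_\ell(dg)$. On $F$, the likelihood ratios of $\pi^*_e$ and of $\pi^*_f$ to the uniform policy lie in $[1,A^H]$. Hence
\[
\Big|\sqrt{U^e(F)}-\sqrt{\bar U(F)}\Big|^2\le\int_F\big(\sqrt{dU^e}-\sqrt{d\bar U}\big)^2\le\Hel^2(\PP^e_{\pi^*_f},\bar\PP_{\pi^*_f}).
\]
For the same set $F$, this inequality also holds with $U^f$ on the left and $\Hel^2(\PP^f_{\pi^*_e},\bar\PP_{\pi^*_e})$ on the right.

Under $\pi^*_e$ the action $a_h$ is optimal for $e$, so \eqref{eq:pess} implies $Q^e_h(s_h,a_h)-Q^f_h(s_h,a_h)\ge\gamma/2$. Thus $U^f(F)\le\PP^f_{\pi^*_e}(F)\le o_h(f,e)$. Together these estimates give
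\[
\PP^e_{\pi^*_f}(F)\le A^HU^e(F)\le3A^H\Big(o_h(f,e)+\Hel^2(\PP^e_{\pi^*_f},\bar\PP_{\pi^*_f})+\Hel^2(\PP^f_{\pi^*_e},\bar\PP_{\pi^*_e})\Big).
\]
Given $\cD_\ell$, the pair $(e,f)$ is exchangeable. The right side thus has expectation $3A^H(\E\,o_h(e,f)+2x_\ell)$. Apply \eqref{eq:o} and sum over $h$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Choice of parameters.}
Fix $\eta>0$. Under bounded occupancy, put $B_\cE=\emptyset$. In a finite-action problem, put $B_\cE=B^\gamma_\cE$ and set $u=0$. For $t>0$, let
\[
u'=\sup_\ell\E\,\mu^\cE\big(\{\bar q_\ell<t\}\setminus B_\cE\big).
\]
We have $\{\bar q_\ell<t\}\subset\{\inf_j\bar q_j<t\}$. By Lemma~\ref{lem:cover} and dominated convergence,
\[
\limsup_{t\to0}u'\le\E\,\mu^\cE\big(\{q^\cE_{\pi^*_\cE}=0\}\setminus B_\cE\big).
\]
Using \eqref{eq:gamma} in the finite-action case, choose $\gamma$, then $t$, and then $\delta$, so that
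\begin{equation}\label{eq:params}
7H\sqrt{Mu'}\le7H\sqrt{Mu}+\eta/4,\qquad17H^2\sqrt{M\delta/t}\le\eta/4 .
\end{equation}
Put $\Gamma=7H\sqrt{Mu}+\eta/2$, and take $\xi$ from Lemma~\ref{lem:choice}. None of these choices depends on $L$ or $\err$.

For part (a), we may assume $\Ks(\err)<\infty$. Let $\zeta_0$ index a layered $\err$-value partition of that size, and let $\zeta=(\xi,\zeta_0)$. A product measure conditioned on a rectangle remains a product, so $\zeta$ is a target of accuracy $\err$.

For part (b), let $\zeta$ be the identity, and refine $\xi$ so that its cells have diameter at most $1/(2\sqrt H)$. Refinement preserves the property in Lemma~\ref{lem:choice}. In both parts, $\zeta$ determines $\xi$.

\paragraph{Decomposition of the regret.}
Fix $\ell$. Given $(\cD_\ell,\cE,\cE_\ell)$, draw $\cE^\circ_\ell$ from $\rho_\ell$ conditioned on $\xi=\xi(\cE_\ell)$. Given $(\cD_\ell,\cE)$, both $\cE_\ell$ and $\cE^\circ_\ell$ have law $\rho_\ell$. Write
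\[
e=\tilde\cE,\quad f=\tilde\cE_\ell,\quad\pi=\pi^*_{\cE_\ell},\quad\pi^\circ=\pi^*_{\cE^\circ_\ell},\quad q=q^\cE_\pi,\quad q^\circ=q^\cE_{\pi^\circ}.
\]
Then
\begin{equation}\label{eq:mean}
\E[q\mid\cD_\ell,\cE]=\E[q^\circ\mid\cD_\ell,\cE]=\bar q_\ell .
\end{equation}
Since $\cE$ and $\cE_\ell$ have the same law, \eqref{eq:surr} gives
\[
R_\ell=\E[V^{\cE_\ell}_\pi-V^\cE_\pi]\le\err+\E[V^f_\pi-V^e_\pi].
\]
Condition on $\cD_\ell$, $\xi(\cE)=i$ and $\xi(\cE_\ell)=j$. The environments $\cE,\cE_\ell,\cE^\circ_\ell$ are then independent. Because $\zeta$ determines $\xi$, the conditional means of $V^f_{\pi^\circ}$ and $V^e_{\pi^\circ}$ are the mean returns under $\PP_{jj}$ and $\PP_{ij}$. They differ by at most $H\,\TV(\PP_{ij},\PP_{jj})$. This proves \eqref{eq:split}.

Define
\[
\Delta_\pi(h,s,a)=\int\big(r+V^f_{h+1,\pi}(s')\big)\,d(P^f_h-P^e_h)(r,s'\mid s,a).
\]
By (F4), $V^f_\pi-V^e_\pi=\E^e_\pi\sum_h\Delta_\pi(h,s_h,a_h)$, and likewise for $\pi^\circ$. The integrands are fixed once we condition on $(\cD_\ell,\zeta(\cE),\cE_\ell,\cE^\circ_\ell)$. By \eqref{eq:surr}, we may therefore replace $\E^e$ by $\E^\cE$ under the outer expectation. Thus
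\[
W_\ell=\E\int G\,d\mu^\cE,\qquad G=q\Delta_\pi-q^\circ\Delta_{\pi^\circ}.
\]

\paragraph{Estimation error.}
At each $(h,s,a)$, put
\[
\tau=\TV(P^e_h,P^f_h),\qquad k=\Hel(P^e_h,P^f_h),\qquad\hat k=\min(k,H^{-1/2}).
\]
Then $|\Delta_\pi|,|\Delta_{\pi^\circ}|\le H\tau\le Hk$, and $k^2\le2H\hat k^2$. Let $\pi'$ be the optimal policy of a further independent posterior draw. Use \eqref{eq:surr}, then Lemma~\ref{lem:hel}, and then the triangle inequality through $\bar\PP_{\pi'}$. This gives
\begin{equation}\label{eq:est}
\E\int\bar q_\ell\hat k^2\,d\mu^\cE=\E\,\E^e_{\pi'}\sum_h\hat k^2(h,s_h,a_h)\le3\,\E\,\Hel^2(\PP^e_{\pi'},\PP^f_{\pi'})\le12x_\ell .
\end{equation}
We now bound the integral of $|G|$ over three sets that cover all positions:
\[
Z_1=\{\bar q_\ell\ge t\},\qquad Z_2=\{\bar q_\ell<t\}\setminus B_\cE,\qquad Z_3=B_\cE.
\]
Each is determined by $(\cD_\ell,\cE)$.

\paragraph{The set $Z_1$.}
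Let
\[
v(h,s,a)=\int\big(V^f_{h+1,\pi}(s')-V^f_{h+1,\pi^\circ}(s')\big)^2\,d(P^e_h+P^f_h)(r,s'\mid s,a).
\]
Write $G=(q-q^\circ)\Delta_{\pi^\circ}+q(\Delta_\pi-\Delta_{\pi^\circ})$. By (F1), $|G|\le\psi k$, where
\[
\psi=H|q-q^\circ|+q\sqrt{2v},\qquad\psi^2\le2H^2M|q-q^\circ|+4Mqv .
\]
Abbreviate $\kappa(g)=\kappa(g;\pi,\pi^\circ)$. By (F3), we have $\int|q-q^\circ|\,d\mu^\cE\le2H\kappa(\cE)$ and
\[
\big(V^f_{h+1,\pi}(s')-V^f_{h+1,\pi^\circ}(s')\big)^2\le H^2\,\E^f_\pi\Big[\sum_{i>h}\omega_i(s_i)\Bigm|s_{h+1}=s'\Big].
\]
Let $g_h$ use the kernels of $\cE$ before layer $h$, of $e$ at layer $h$, and of $f$ afterwards. Let $g'_h$ be the same but with $f$ at layer $h$. These are hybrids, and the last display gives
\[
\int qv\,d\mu^\cE\le H^2\sum_h\big(\kappa(g_h)+\kappa(g'_h)\big).
\]
Lemma~\ref{lem:choice} now yields $\E\int\psi^2d\mu^\cE\le4H^3M\delta+8H^3M\delta=12H^3M\delta$. By Cauchy--Schwarz, \eqref{eq:est} and \eqref{eq:params},
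\begin{equation}\label{eq:Z1}
\E\int_{Z_1}|G|\,d\mu^\cE\le\Big(\frac{12H^3M\delta}t\Big)^{1/2}(24Hx_\ell)^{1/2}\le\frac\eta4\sqrt{x_\ell}.
\end{equation}

\paragraph{The set $Z_2$.}
Here we use $|G|\le H(q+q^\circ)\tau$. By \eqref{eq:mean}, positions with $\bar q_\ell=0$ contribute nothing, and we omit them. On the rest, \eqref{eq:mean} and $q\le M$ give $\E\int_{Z_2}q^2/\bar q_\ell\,d\mu^\cE\le Mu'$. The same holds for $q^\circ$. By Cauchy--Schwarz and \eqref{eq:est},
\begin{equation}\label{eq:Z2}
H\,\E\int_{Z_2}(q+q^\circ)\hat k\,d\mu^\cE\le2H\sqrt{12Mu'x_\ell}\le\big(7H\sqrt{Mu}+\eta/4\big)\sqrt{x_\ell}.
\end{equation}
We compare $\tau$ with $\hat k$ separately in the two parts below.

\paragraph{The set $Z_3$.}
This set is empty under bounded occupancy. In a finite-action problem, \eqref{eq:mean} and Lemma~\ref{lem:mistake} give
\begin{equation}\label{eq:Z3}
\E\int_{Z_3}|G|\,d\mu^\cE\le2HC\big(c_\ell(\gamma/(4H^2))+x_\ell\big).
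\end{equation}

\paragraph{Proof of part (a).}
Since $\tau\le\min(k,1)\le\sqrt H\,\hat k$, equations \eqref{eq:split}, \eqref{eq:Z1} and \eqref{eq:Z2} give
\[
R_\ell\le\err+Hb_\ell(\xi)+\Gamma\sqrt{Hx_\ell}.
\]
By Lemma~\ref{lem:surr} and the chain rule, $x_\ell\le\iota_\ell(\xi)+\iota'_\ell$, where
\[
\iota'_\ell=\II\big(\zeta_0(\cE);\cH_\ell\mid\xi(\cE),\cD_\ell,\cE_\ell\big),\qquad\sum_\ell\iota'_\ell\le\log\Ks(\err).
\]
Summing over episodes,
\[
\BR_L\le L\err+\Gamma\sqrt{T\log\Ks(\err)}+\sum_{\ell\le L}\Big(Hb_\ell(\xi)+\Gamma\sqrt{H\iota_\ell(\xi)}\Big).
\]
The last sum does not depend on $\err$. Its terms are square-summable by \eqref{eq:chain} and Lemma~\ref{lem:label}, so it is $o(\sqrt L)$. Hence there is $T_0$ such that it is at most $(\eta/2)\sqrt{T\log2}+T_0$ for all $L$. This proves (a) when $\Ks(\err)\ge2$. If $\Ks(\err)=1$, then $R_\ell=\E[V^{\cE_\ell}_\pi-V^\cE_\pi]\le\err$ directly.

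\paragraph{Proof of part (b).}
Now $e=\cE$, $f=\cE_\ell$ and $\err=0$. We use $\tau\le\hat k+\one\{\tau>H^{-1/2}\}$. Where $\tau>H^{-1/2}$, the kernels of both $\cE_\ell$ and $\cE^\circ_\ell$ differ from that of $\cE$ by more than $1/(2\sqrt H)$, by our bound on the diameter of the cells. Therefore
\[
\E\int(q+q^\circ)\one\{\tau>H^{-1/2}\}\,d\mu^\cE\le2c_\ell\big(1/(2\sqrt H)\big).
\]
Combine this with \eqref{eq:split}, \eqref{eq:Z1}--\eqref{eq:Z3} and Lemma~\ref{lem:label}. We obtain
\[
R_\ell\le\Gamma\sqrt{x_\ell}+C'x_\ell+y_\ell,
\]
where $C'$ is a constant and $(y_\ell)$ is square-summable. By Lemma~\ref{lem:surr}, $\sum_{\ell\le L}x_\ell\le(d_\rho+o(1))\log L$ and $x_\ell\to0$. In particular, $\sum_{\ell\le L}x_\ell^2=o(\log L)$. Minkowski's inequality gives
\[
\limsup_{L\to\infty}\frac1{\log L}\sum_{\ell\le L}R_\ell^2\le\Gamma^2d_\rho .
\]
Let $\eta\to0$. The first inequality of (b) is Cauchy--Schwarz. \qed

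\section{Proof of Corollary \ref{cor:o}}

The first claim is part of Theorem~\ref{thm:main}(b). For the second, we may assume that the regret is not identically zero. Hardy's inequality gives
\[
S_L:=\sum_{m\le L}\Big(\frac{\BR_m}m\Big)^2\le4\sum_{\ell\le L}R_\ell^2=o(\log L).
\]
For $L\ge2$ put $\phi_L=\sup_{L'\ge L}S_{L'}/\log L'$. This sequence is positive and decreases to zero. Let $\mathcal N=\{m\ge2:\BR_m^2>m\sqrt{\phi_m}\}$. Outside $\mathcal N$ we have $\BR_m=o(\sqrt m)$, and
\[
\sum_{m\in\mathcal N,\,m\le L}\frac1m\le\frac{S_L}{\sqrt{\phi_L}}\le\sqrt{\phi_L}\,\log L=o(\log L).
\]
\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Arbitrarily slow decay}

We choose integers $m_k$ recursively, with $n_k=m_1+\dots+m_k$, $n_0=0$ and $m_k\ge\max(2,k,n_{k-1})$. Put $\err_k=2^{-n_k}$. The states are pairs $(k,i)$ with $i\le m_k$, and $(k,i)$ has probability $2^{-k}/m_k$. Action $a\in\{\pm1\}$ gives a Bernoulli reward of mean $\frac12+\err_ka\theta_{k,i}$. Under the prior, the $\theta_{k,i}$ are independent uniform signs.

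Let $\Pi$ consist of the policies that give each action probability at least $p_0$. With $p_0=0$ this is a finite-action problem. With $p_0=1/4$ it has bounded occupancy, with $M=3/2$ and $u=0$. Environments that agree on the first $k$ blocks are within $2\err_{k+1}$. So $N(\err)\le2^{n_k}\le2/\err$ for $2\err_{k+1}\le\err<2\err_k$, and $d_\rho\le1$.

Let $L_k=2^km_k/(32\err_k^2)$, which is an integer. The KL divergence between the Bernoulli laws with means $\frac12\pm\err_k$ is at most $16\err_k^2$. Hence, for any algorithm, flipping $\theta_{k,i}$ changes the law of the first $L_k$ episodes by at most $1/2$ in KL divergence, and so by at most $1/2$ in total variation.

Write the mean action of the $\ell$-th policy at $(k,i)$ as $(1-2p_0)z$, with $z\in[-1,1]$. For $\ell\le L_k$, the preceding bound gives $\E[\theta_{k,i}z]\le1/2$. The expected regret at this state is $\err_k(1-2p_0)(1-\E[\theta_{k,i}z])\ge\err_k/4$. Since $\log L_k\le5m_k$,
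\[
\BR_{L_k}\ge\frac{2^{-k}\err_kL_k}4=\frac14\sqrt{\frac{2^{-k}m_kL_k}{32}}\ge\frac{2^{-k/2}}{51}\sqrt{L_k\log L_k}.
\]
It remains to take each $m_k$ so large that $\delta_{L_k}\le2^{-k/2}/51$. \qed

\subsection{The cost of unvisited mass}

\paragraph{Construction.}
First let $H=1$. The actions are $0,1,\dots,M-1$. The state is $(y,\sigma)$, where $y$ is uniform on $[0,1)$ and $\sigma$ is an independent sequence of independent uniform signs. Put $w_k=4^{-k}$. We choose $1/4\ge\err_1>\err_2>\cdots$ recursively, each sufficiently small in terms of $k,M,d$ and its predecessors. Let $K_k=\lceil\err_k^{-d}\rceil$.

An environment is a sequence of triples $(I_k,\alpha_k,v_k)$. Under the prior, given the earlier triples, the entries of the $k$-th triple are independent and uniform on the following sets:
\begin{itemize}
\item $I_k$ on the intervals $[jw_k,(j+1)w_k)\subset[0,1)$ that are disjoint from $I_1,\dots,I_{k-1}$;
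\item $\alpha_k$ on the nonzero actions;
\item $v_k$ on $\{1,\dots,K_k\}$.
\end{itemize}
The reward is Bernoulli. Its mean is $\frac12+\err_k\sigma_{v_k}$ if $y\in I_k$ and $a=\alpha_k$, and $\frac12$ if there is no such $k$. The selected optimal policy plays $\alpha_k$ when $y\in I_k$ and $\sigma_{v_k}=1$, and plays $0$ otherwise.

Take $\nu_1$ to be the state law and $\nu_\cA$ uniform. Then densities are at most $M$, and $u=1-1/M$. For $2\err_{k+1}\le\err<2\err_k$ we have $N(\err)\le\prod_{j\le k}4^jMK_j$. This is $\err_k^{-d-o(1)}$ if the sequence decreases fast enough, so $d_\rho\le d$.

\paragraph{One scale.}
Fix a large $k$. Given the first $k-1$ triples, a \emph{batch} is a possible value $b=(I,a)$ of $b^*=(I_k,\alpha_k)$. The number $J$ of batches is deterministic and satisfies $\frac23(M-1)\le Jw_k\le M-1$. Set
\[
n=\Big\lfloor\frac{\log K_k}{8\err_k^2}\Big\rfloor,\qquad L=\Big\lfloor\frac{Jn}{200w_k}\Big\rfloor .
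\]
For large $k$, the recursive choice lets us ensure that
\[
K_k^{-1/4}\le\tfrac1{100},\qquad4\le n\le w_kL/4,\qquad\log L\le3\log(1/\err_k),\qquad L\err_{k+1}\le\tfrac1{100}.
\]
We will show that $\BR_L\ge\err_kw_kL/16$. We may assume $\BR_L\le\err_kw_kL$.

Let $(I'_j,\alpha'_j,v'_j)_j$ be the environment sampled in an episode. Say that the episode \emph{queries} the batch $(I,a)$ if $y\in I\cap I'_j$ and $\alpha'_j=a$ for some $j$. An episode queries at most one batch, and which one does not depend on $\sigma$. It can play $a$ at $y\in I$ only if it queries $(I,a)$. Over $L$ episodes, let $Y$ be the total number of queries and $Y^*$ the number of queries to $b^*$.

\paragraph{There are few queries.}
Suppose that the sample first differs from the truth at an index $j<k$. The intervals of index greater than $j$ have total length $w_j/3$. Whether the difference lies in $I_j$, $\alpha_j$ or $v_j$, the policy therefore misses $\alpha_j$ on at least half of the set $\{y\in I_j,\ \sigma_{v_j}=1\}$. Its regret is at least $\err_jw_j/4\ge\err_{k-1}w_{k-1}/4$.

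The expected number of such episodes is thus at most $4\err_kw_kL/(\err_{k-1}w_{k-1})$, which is at most $w_kL/2$ for small $\err_k$. Every other episode makes a query with probability at most $\sum_{j\ge k}w_j=4w_k/3$. So $\E Y\le2w_kL\le Jn/100$, and
\begin{equation}\label{eq:Y}
\PP(Y>Jn/10)\le1/10 .
\end{equation}

\paragraph{Few queries find $b^*$.}
Keep the algorithm fixed, and define it arbitrarily on null histories. Replace the reward means on $I_j$ by $\frac12$ for all $j>k$. This changes any probability concerning $L$ episodes by at most $L\err_{k+1}\le1/100$. Condition on the first $k-1$ triples.

Give each batch an i.i.d.\ stream of pairs $(\sigma,r)$. A query reads the next pair, uses $\sigma$ in the state, and uses $r$ as the reward if the batch's action is played. Under a reference law $\PP_0$, every $r$ is a fair bit independent of $\sigma$. The law $\PP_b$ given $b^*=b$ differs from $\PP_0$ only in stream $b$, which is i.i.d.\ given $v_k$. The likelihood ratio of the first $n$ entries of that stream is
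\[
\frac1{K_k}\sum_{v\le K_k}\prod_{i\le n}\big(1+2\err_k\sigma_{i,v}(2r_i-1)\big).
\]
Under $\PP_0$ the summands are uncorrelated, so this ratio has variance $((1+4\err_k^2)^n-1)/K_k\le K_k^{-1/2}$.

Let $F_b$ be the event that more than $n$ of the first $\lfloor Jn/10\rfloor$ queries go to $b$, counting only queries within the $L$ episodes. A query is decided before its entry is read, so $F_b$ depends on stream $b$ only through the first $n$ entries. Hence $\PP_b(F_b)\le\PP_0(F_b)+K_k^{-1/4}$. At most $J/10$ of the events $F_b$ can occur together, and so
\[
\frac1J\sum_b\PP_b(F_b)\le\frac1{10}+\frac1{100}.
\]
Restoring the later scales and using \eqref{eq:Y}, we get $\PP(Y^*>n)\le0.22<1/4$.

\paragraph{Conclusion.}
The number $X\ge Y^*$ of episodes with $y\in I_k$ is binomial with mean $w_kL\ge16$. By Chebyshev's inequality, $X\ge w_kL/2$ with probability at least $3/4$. Thus $X-Y^*\ge w_kL/4$ with probability at least $1/2$. An episode with $y\in I_k$ that does not query $b^*$ has conditional regret $\err_k/2$. Therefore
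\[
\BR_L\ge\frac{\err_k}2\,\E[X-Y^*]\ge\frac{\err_kw_kL}{16}.
\]
By the definitions of $n$ and $L$, there is a universal $c_1>0$ with
\[
\err_k^2w_k^2L\ge c_1(M-1)\log K_k\ge\frac{c_1}3\,Mu\,d\log L .
\]
This proves the claim for $H=1$.

For $H\ge2$, pay nothing in the first layer. Let the Bernoulli outcome instead select one of two absorbing states, which pay $1$ and $0$ in each remaining layer. In those layers take the selected policy uniform, and take $\nu_h$ uniform on the two states. The new occupancy densities lie in $[1/2,3/2]$, so $M$, $u$ and $d_\rho$ are unchanged. Only the first layer is random, so the layers are independent. The regret is multiplied by $H-1\ge H/2$. \qed

\section{Useful lemmas}\label{app:useful}

We use four standard facts.
\begin{itemize}
\item[(F1)] We have $\TV\le\Hel$, $\Hel^2\le\min(2\TV,\KL)$ and $\TV^2\le\KL/2$. By Cauchy--Schwarz,
\[
\Big|\int\phi\,d(P-Q)\Big|\le\Hel(P,Q)\Big(2\int\phi^2\,d(P+Q)\Big)^{1/2}.
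\]
\item[(F2)] For two joint laws and any versions of their conditional laws,
\[
\E_{X\sim P}\TV(P_{Y|X},Q_{Y|X})\le2\,\TV(P_{XY},Q_{XY}).
\]
This is the triangle inequality between $P_{XY}$, $Q_{XY}$ and $P_X\otimes Q_{Y|X}$.
\item[(F3)] Coupling two trajectories until they first differ gives
\[
\TV(\PP^e_\pi,\PP^f_{\pi'})\le\E^e_\pi\sum_h\Big(\TV(\pi_h,\pi'_h)(s_h)+\TV(P^e_h,P^f_h)(s_h,a_h)\Big).
\]
The same holds from any starting layer and state, or state--action pair.
\item[(F4)] Telescoping the Bellman equations, as in \cite{ORV13}, gives
\[
V^f_\pi-V^e_\pi=\E^e_\pi\sum_h\int\big(r+V^f_{h+1,\pi}(s')\big)\,d(P^f_h-P^e_h)(r,s'\mid s_h,a_h).
\]
\end{itemize}

\begin{lem}\label{lem:hel}
Let $e,f$ be environments and $\pi$ a Markov policy. Put $k_h=\Hel(P^e_h,P^f_h)(s_h,a_h)$. Then
\[
\E^e_\pi\sum_h\min(k_h^2,1/H)\le3\,\Hel^2(\PP^e_\pi,\PP^f_\pi).
\]
\end{lem}

\begin{proof}
Write $P=\PP^e_\pi$, $Q=\PP^f_\pi$ and $S=\frac12\sum_h\min(k_h^2,1/H)\le\frac12$. The measure $\sqrt{dP\,dQ}$ is generated by the initial law, the policy $\pi$, and the kernels $\sqrt{dP^e_h\,dP^f_h}$. The $h$-th of these kernels has mass $1-k_h^2/2\le\exp(-k_h^2/2)$. Integrating out the layers from last to first gives $\int\exp(S)\sqrt{dP\,dQ}\le1$. Hence
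\[
\int S\sqrt{dP\,dQ}\le1-\int\sqrt{dP\,dQ}=\tfrac12\Hel^2(P,Q).
\]
Finally, $dP\le2\sqrt{dP\,dQ}+(\sqrt{dP}-\sqrt{dQ})^2$ and $S\le\frac12$, so $\int S\,dP\le\frac32\Hel^2(P,Q)$.
\end{proof}

\end{document}
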